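\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{eg}[thm]{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ntr}{\overline{tr}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\opr}{\circ_R}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\va}{\vec{a}}

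\title{On the Circular Law and the Eigenvalues of Typed Bipartite Graph Matrices with a Smooth Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an analogue of Girko's circular law for graph matrices. We work in the typed model, where each edge of the shape has its own non-symmetric i.i.d.\ input matrix. The shape can be any connected bipartite shape on $m+m$ vertices which contains the $m$ horizontal edges, for example a multi-Z shape. We assume that the input distributions are bounded and symmetric with variance $1$, and that one of them has a density of bounded variation. All of the others may be $\pm1$.

We show that the complex eigenvalues converge in distribution to the Brown measure of an operator whose moments are explicit sums over non-crossing pairings. The limit is the circular law exactly when the spokes of the shape form a strongly connected digraph. For the Z-shape, we compute the limit using the operation $\opr$ of Cai and Potechin. It differs from the law which the single ring theorem would predict from the singular values.

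These matrices have $N=n^m$ rows but depend on only $O(N^{2/m})$ independent random variables. To control their smallest singular values, we show that adding a few vertices to one layer of the input repairs almost any deficit in the log-determinant.
\end{abstract}

\tableofcontents

\section{Introduction}

A graph matrix is a random matrix whose entries are polynomials in a random input, with the polynomial prescribed by a small graph called the shape. Lower bounds for the sum of squares hierarchy are built from such matrices (see \cite{AMP20} for background). Their norms were determined up to logarithmic factors in \cite{AMP20} and up to constant factors in \cite{XFQT26}. Much less is known about their spectra.

Cai and Potechin \cite{CP20} asked for analogues of Wigner's semicircle law and Girko's circular law for graph matrices. They found the limiting distribution of the singular values for the Z-shape and the multi-Z shapes, first for $\pm1$ inputs \cite{CP20} and then for general symmetric inputs \cite{CP22}. These results address the Wigner half of the question. The Girko half concerns eigenvalues, and the trace power method does not reach it, since the moments of a non-normal matrix do not determine the limit of its eigenvalues.

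In this paper, we answer the Girko half for typed graph matrices of connected bipartite shapes which contain all of their horizontal edges. We assume that the inputs are bounded and symmetric and that one of them is smooth. The eigenvalues then have a deterministic limit (Theorem \ref{thm:main}), and we characterize the shapes for which it is the circular law (Theorem \ref{thm:circular}).

For the Z-shape, the answer has an unexpected form (Theorem \ref{thm:Z}). By \cite{CP22}, the singular values arise from mixing the contributions of the three edges freely, through the operation $\opr$. For the eigenvalues, the two horizontal edges are multiplied as classically independent variables, and only the spoke is mixed in freely.

The closest earlier results concern convergence to the Brown measure in other models. After the circular law \cite{TV10} and the single ring theorem \cite{GKZ11}, this was proved for quadratic polynomials in Ginibre matrices \cite{CGH22}. It was recently extended to all polynomials in Ginibre matrices \cite{Han26a}, in GUE matrices \cite{CKMYZ26}, and in i.i.d.\ or Wigner matrices with bounded densities \cite{Han26b}. It is also known for variance profiles \cite{CHNR18,HS26} and for decaying correlations \cite{AK21}. In all of these models there are at least as many independent variables as rows. Our matrices have $n^m$ rows and $O(n^2)$ independent variables. As linear functions of one input, they have matrix coefficients of dimension $n^{m-1}$, whereas linearizing a polynomial gives coefficients of fixed dimension. We do not know of an earlier limit theorem for their eigenvalues for a connected shape with $m\ge2$.

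Our proof has three steps. In Section \ref{sec:transfer}, we show by induction on the layers that the powers of a transfer operator attached to one layer have nearly rank one. In Section \ref{sec:wegner}, we use this to count the singular values below $\eta$ for $\eta\ge n^{-1/20}$. There we bound the solution of a Dyson equation of the kind studied in \cite{CHNR18,AK21} and apply the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{CGTvH24}. In Section \ref{sec:small}, we handle the remaining singular values without a polynomial lower bound on the least one. The idea of raising small singular values by exposing new rows and columns comes from Sah, Sahasrabudhe and Sawhney \cite{SSS25}. Here each new vertex brings $n^{m-1}$ rows and only $O(n)$ new variables. We therefore replace their anti-concentration estimates with a subharmonicity argument in the spirit of Herman \cite{Her83}.

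\subsection{The Brown Measure and the \texorpdfstring{$\opr$}{oR} Operation}

We first recall the notions from free probability theory which appear in our results. For more background, see \cite{NS06,MS17}.

\begin{defn}[Brown Measure \cite{Bro86}]
Let $x$ be an element of a von Neumann algebra with a faithful normal tracial state $\varphi$. Its \emph{Fuglede--Kadison determinant} is $\Delta(x)=\exp\varphi(\log|x|)$. Its \emph{Brown measure} is the unique compactly supported probability measure $\mu_x$ such that
\[
\int\log|\lambda-z|\,d\mu_x(\lambda)=\log\Delta(x-z)\qquad\text{for all }z\in\Cbb.
\]
\end{defn}

The measure $\mu_x$ depends only on the joint moments of $x$ and $x^*$. We have $\Delta(xy)=\Delta(x)\Delta(y)$ and $\mu_{xy}=\mu_{yx}$, and the Brown measure of a circular element is the uniform distribution on the unit disc \cite{Bro86,HL00}.

\begin{defn}[\cite{CP22}]
For compactly supported distributions $\Omega$ and $\Omega'$ on $\mathbb{R}$, let $\Omega\opr\Omega'$ be the distribution of $|dd'|$, where $d$ and $d'$ are freely independent self-adjoint elements with distributions $\Omega$ and $\Omega'$. We write $\Omega_k$ for the $k$th moment of $\Omega$.
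\end{defn}

\subsection{Graph Matrices}

We now define our matrices and state our main results.

\begin{defn}[Layered Shapes]
A \emph{layered shape} $\alpha$ with $m$ layers is given by a set $E(\alpha)\subseteq[m]^2$ which contains $(i,i)$ for every $i$. It has vertices $U_\alpha=(u_1,\dots,u_m)$ and $V_\alpha=(v_1,\dots,v_m)$, and an edge $\{u_i,v_j\}$ for each $(i,j)\in E(\alpha)$. The edges $(i,i)$ are \emph{horizontal} and the other edges are \emph{spokes}. The \emph{spoke digraph} $\Gamma_\alpha$ has vertex set $[m]$ and an arc $i\to j$ for each spoke $(i,j)$.
\end{defn}

Any bipartite shape with a perfect matching becomes layered once $V_\alpha$ is ordered along the matching. The shape $\alpha$ is connected exactly when $\Gamma_\alpha$ is connected as an undirected graph.

\begin{defn}[Input Distributions]
A distribution on $\mathbb{R}$ is \emph{admissible} if it is symmetric about $0$ and has variance $1$ and bounded support. It is \emph{smooth} if it has a density of bounded variation.
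\end{defn}

\begin{defn}[Typed Graph Matrices]\label{defn:matrix}
Let $\alpha$ be a layered shape with a distribution $\Omega^{ij}$ for each $(i,j)\in E(\alpha)$. Let the $A^{ij}$ be independent $n\times n$ matrices, where $A^{ij}$ has i.i.d.\ entries drawn from $\Omega^{ij}$. The \emph{normalized typed graph matrix} is the $n^m\times n^m$ matrix
\begin{equation}
M(x,y)=n^{-m/2}\prod_{(i,j)\in E(\alpha)}A^{ij}(x_i,y_j),\qquad x,y\in[n]^m .
\end{equation}
\end{defn}

\begin{rmk}
Up to normalization, $M$ is a submatrix of the graph matrix of \cite{CP22} on $2mn$ vertices. To obtain it, split the vertices into $2m$ classes of size $n$ and require each vertex of the shape to lie in its own class. The word ``typed'' follows \cite{XFQT26}.
\end{rmk}

For admissible inputs, the expected joint moments of $M$ and $M^*$ converge to those of a bounded operator $x_\alpha$. Proposition \ref{prop:moments} gives a formula for them. We write $\mu_\alpha$ for the Brown measure of $x_\alpha$.

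\begin{thm}\label{thm:main}
Let $\alpha$ be a connected layered shape with admissible input distributions, at least one of which is smooth. As $n\to\infty$, the empirical distribution of the eigenvalues of the typed graph matrix $M$ converges weakly in probability to $\mu_\alpha$. The measure $\mu_\alpha$ is rotation invariant, is supported in the closed unit disc, and does not depend on the distributions of the horizontal edges.
\end{thm}

\begin{thm}\label{thm:circular}
Under the assumptions of Theorem \ref{thm:main}, $\mu_\alpha$ is the uniform distribution on the unit disc if and only if $\Gamma_\alpha$ is strongly connected. If $\Gamma_\alpha$ has $t$ strong components and $E'$ is the set of spokes between different strong components, then
\begin{equation}\label{eq:logmean}
\int\log|\lambda|\,d\mu_\alpha(\lambda)=-\frac t2+\sum_{(i,j)\in E'}\int\log|s|\,d\Omega^{ij}(s).
\end{equation}
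\end{thm}

\begin{eg}
The $m$-layer Z-shape has the spokes $(i+1,i)$ for $i<m$. Theorem \ref{thm:main} applies to it when, for instance, one spoke is uniform on $[-\sqrt3,\sqrt3]$ and all other edges are $\pm1$. For $m\ge2$, the limit is not the circular law and depends on the spoke distributions. If we add the single spoke $(1,m)$, then the limit becomes the circular law.
\end{eg}

Recall that the $S$-transform of a distribution $\theta$ on $[0,\infty)$ is $S(w)=\frac{1+w}{w}\psi^{-1}(w)$, where $\psi(u)=\int\frac{us}{1-us}\,d\theta(s)$. Let $\Omega_\otimes$ be the distribution of the product of two classically independent quarter-circle variables. Its $2k$th moment is the square of the $k$th Catalan number.

\begin{thm}\label{thm:Z}
Under the assumptions of Theorem \ref{thm:main}, let $\alpha$ be the Z-shape ($m=2$) and let $\Omega$ be the distribution of its spoke. Let $S$ be the $S$-transform of the distribution of $s^2$, where $s\sim\Omega\opr\Omega_\otimes$. Then
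\begin{equation}
\mu_\alpha\left(\left\{|\lambda|\le S(t-1)^{-1/2}\right\}\right)=t\qquad\text{for }\Omega(\{0\})<t<1 .
\end{equation}
\end{thm}

\begin{rmk}
This is the single ring law for the singular value distribution $\Omega\opr\Omega_\otimes$, whose fourth moment is $\Omega_4+3$. By Proposition \ref{prop:moments}, the singular values of $M$ itself have limiting fourth moment $\Omega_4+2$. A single ring law determines the $S$-transform it comes from, so the singular values of $M$ predict a different law.
\end{rmk}

\begin{rmk}
We do not prove convergence when all inputs are $\pm1$, when an input is unbounded, or for the full matrices of \cite{CP20,CP22}, which have symmetric inputs and distinct indices. Smoothness is used only in Step 3 of the proof of Proposition \ref{prop:step}.
\end{rmk}

\section{Preliminaries}

From now on, we fix a shape and distributions as in Theorem \ref{thm:main}. We number the layers so that a smooth edge has the form $(1,j_0)$, and we set $N=n^m$ and $K=n^{m-1}$.

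We also fix $z\in\Cbb\setminus\{0\}$ and assume that $n$ is large. The positive constants $C$ and $c$ may change from line to line. They may depend on the shape, the distributions, $z$, and any integer which we call fixed. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-q})$ for every fixed $q$. These bounds are uniform in the other parameters, so we may intersect polynomially many such events. We write $\ntr$ for the normalized trace, and $\|\cdot\|$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_4$ for the operator norm and the unnormalized Hilbert--Schmidt and Schatten $4$-norms.

\subsection{Results from Random Matrix Theory}

\begin{thm}[Hermitization, Lemma 4.3 of \cite{BC12}]\label{thm:herm}
Let $M_n$ be random square matrices and let $\theta_{n,z}$ be the empirical distribution of the singular values of $M_n-z$. Assume that for almost every $z$, $\theta_{n,z}$ converges weakly in probability to a deterministic $\theta_z$, and that for all $\epsilon>0$,
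\[
\lim_{t\to\infty}\limsup_{n\to\infty}\Pr\left(\int_{|\log s|>t}|\log s|\,d\theta_{n,z}(s)>\epsilon\right)=0 .
\]
Then the empirical distribution of the eigenvalues of $M_n$ converges weakly in probability to the measure $\mu$ which satisfies $\int\log|\lambda-z|\,d\mu(\lambda)=\int\log s\,d\theta_z(s)$ for almost every $z$.
\end{thm}

\begin{thm}[Matrix Bernstein Inequality \cite{Tro12}]\label{thm:bernstein}
Let $Z_i$ be independent centered $d\times d$ matrices with $\|Z_i\|\le b$. If $\sum\Ebb Z_iZ_i^*$ and $\sum\Ebb Z_i^*Z_i$ have norm at most $v$, then
$\Pr(\|\sum Z_i\|\ge t)\le2d\exp(-t^2/(2v+2bt/3))$.
\end{thm}

\begin{thm}[Non-commutative Khintchine Inequality \cite{LP86}]\label{thm:khintchine}
If the $g_i$ are i.i.d.\ with an admissible distribution and the $Z_i$ are deterministic matrices, then
\[
\Ebb\Big\|\sum g_iZ_i\Big\|_4^4\le C\tr\Big(\sum Z_iZ_i^*\Big)^2+C\tr\Big(\sum Z_i^*Z_i\Big)^2 .
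\]
\end{thm}

We also need a matrix version of Hoeffding's argument for $U$-statistics.

\begin{lemma}\label{lem:average}
Let $\xi_1,\dots,\xi_n$ be i.i.d., let $s$ be fixed, and let $J_1,\dots,J_s\subseteq[n]$ have size at least $\sqrt n/2$. Let $f$ take values in matrices of dimension $n^{O(1)}$ and norm at most $C$. Then w.o.p.\ the average of $f(\xi_{a_1},\dots,\xi_{a_s})$ over $J_1\times\dots\times J_s$ is within $n^{-1/20}$ of $\Ebb f(\xi_1,\dots,\xi_s)$ in operator norm.
\end{lemma}

\begin{proof}
Draw $k=\lceil n^{1/6}\rceil$ tuples independently from $J_1\times\dots\times J_s$. With probability $1-O(n^{-1/6})$, all $sk$ indices are distinct. Thus our average is within $O(n^{-1/6})$ of a convex combination of averages of $k$ i.i.d.\ copies of $f(\xi_1,\dots,\xi_s)$. By Theorem \ref{thm:bernstein}, for every fixed $q$ the deviation of each of these averages has $L^q$ norm $O(n^{-1/12}\sqrt{\log n})$. The same bound holds for their convex combination, and Markov's inequality finishes the proof.
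\end{proof}

\subsection{Removing One Layer}\label{subsec:layer}

For $H\subseteq[m]$, let $M_H$ be the matrix of Definition \ref{defn:matrix} for the shape induced on the layers in $H$, with $M_\emptyset=1$.

\begin{defn}[Labels]
Fix $w\in H$. The \emph{label} $\xi_a$ of $a\in[n]$ consists of row $a$ of each $A^{wj}$ and column $a$ of each $A^{iw}$, where $(w,j)$ and $(i,w)$ range over the spokes inside $H$. We define diagonal matrices indexed by $x\in[n]^{H\setminus w}$ by
\[
D_{\xi_a}(x,x)=\prod_iA^{iw}(x_i,a),\qquad D'_{\xi_a}(x,x)=\prod_jA^{wj}(a,x_j).
\]
We set $Y(\xi,\zeta)=D_\zeta M_{H\setminus w}D'_\xi$ and $Y_{ab}=Y(\xi_a,\xi_b)$.
\end{defn}

The labels are i.i.d., and $D_\xi$ is independent of $D'_\xi$. If we split $M_H$ into blocks according to the $w$th coordinates, then
\begin{equation}\label{eq:blocks}
(M_H)_{ab}=n^{-1/2}A^{ww}(a,b)\,Y_{ab}.
\end{equation}
Here $A^{ww}$, the labels, and $M_{H\setminus w}$ are independent.

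Unless we say otherwise, we take $H=[m]$ and $w=1$. We then write $A=A^{11}$ and $M'=M_{[m]\setminus1}$, so the blocks are $K\times K$. For $I,J\subseteq[n]$, $M_{IJ}$ is the corresponding array of blocks.

\begin{defn}
For $p\le n$, let $X_p=M_{[p][p]}-z$. Extend $A$ and the labels to infinite i.i.d.\ arrays. For every $p\ge1$, let $M^{(p)}$ be the $p\times p$ array of blocks $p^{-1/2}A(a,b)Y_{ab}$.
\end{defn}

\begin{lemma}\label{lem:norm}
Conditionally on any $M'$ with $\|M'\|\le C$, we have $\Ebb\ntr(M^{(p)}M^{(p)*})^k\le C^k$ for all $k\le p$. Moreover, w.o.p.\ $\|M_H\|\le C$ for all $H\subseteq[m]$.
\end{lemma}

\begin{proof}
Expand the trace as a sum over closed walks in $[p]$. Each walk contributes at most $C^kp^{-k-1}$, and it contributes $0$ unless it uses every entry of $A$ an even number of times. The sum is therefore at most $C^k\,\Ebb\ntr(SS^T/p)^k$, where $S$ is a $p\times p$ matrix of independent signs. This is at most $C^k$ for $k\le p$, by the standard sub-Gaussian tail bound for $\|S\|$. The same argument applies to \eqref{eq:blocks} for any $H$. Taking $k=n$, the second statement follows by induction on $|H|$.
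\end{proof}

\subsection{Moments and Non-crossing Pairings}

Let $\epsilon\in\{1,*\}^k$ and place the letters of the word $M^{\epsilon_1}\cdots M^{\epsilon_k}$ on a circle. When we expand the trace, each gap between two letters carries an index in $[n]^m$. The \emph{row gap} of a letter $M$ is the gap before it and its \emph{column gap} is the gap after it. For a letter $M^*$, the two are exchanged.

\begin{defn}
Let $NC_2(\epsilon)$ be the set of non-crossing pairings of the letters in which every pair consists of an $M$ and an $M^*$. For $\pi\in NC_2(\epsilon)$, let $\hat\pi$ be its Kreweras complement, viewed as a partition of the gaps. For $\pi,\pi'\in NC_2(\epsilon)$, let $\rho(\pi,\pi')$ be the partition of the letters in which two letters are together when their row gaps are together in $\hat\pi$ and their column gaps are together in $\hat\pi'$.
\end{defn}

\begin{prop}\label{prop:moments}
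For every layered shape with admissible inputs, there is a bounded operator $x_\alpha$ in a tracial von Neumann algebra such that for all $\epsilon$,
\begin{equation}\label{eq:moments}
\lim_{n\to\infty}\Ebb\ntr(M^{\epsilon_1}\cdots M^{\epsilon_k})
=\varphi(x_\alpha^{\epsilon_1}\cdots x_\alpha^{\epsilon_k})
=\sum_{\pi_1,\dots,\pi_m\in NC_2(\epsilon)}\ \prod_{\text{spokes }(i,j)}\ \prod_{B\in\rho(\pi_i,\pi_j)}\Omega^{ij}_{|B|}.
\end{equation}
The empirical distribution of the singular values of $M-z$ converges weakly in probability to the distribution of $|x_\alpha-z|$.
\end{prop}

\begin{proof}
The $i$th coordinates of the indices form a closed walk of length $k$. In a nonzero term, every entry of $A^{ii}$ on this walk is used at least twice, so the walk has at most $k/2+1$ vertices. Equality holds exactly when the walk traverses each edge of a tree twice, which means that its pattern of equalities is $\hat\pi_i$ for some $\pi_i\in NC_2(\epsilon)$. The normalization is $n^{-m(k/2+1)}$, so only the terms with equality in every layer survive. In these terms the horizontal edges contribute $1$, and two letters use the same entry of $A^{ij}$ exactly when they are together in $\rho(\pi_i,\pi_j)$. This gives the limit. It is a tracial state which is at most $C^k$ on words of length $k$, so the GNS construction provides $x_\alpha$.

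By the method of moments, the expected distribution of the singular values of $M-z$ converges. Resampling one row of one input changes $M$ by a matrix of rank at most $K$, so it changes the empirical distribution function by at most $1/n$. There are $O(n)$ such rows, and the bounded differences inequality gives convergence in probability.
\end{proof}

\section{Transfer Operators Have Nearly Rank One}\label{sec:transfer}

This section contains the only use of the assumption that $\alpha$ is connected.

\begin{defn}[Transfer Operators]
Let $\nu$ be the distribution of a label and let $\cB=L^\infty(\nu;M_K(\Cbb))$. Set $\tau(f)=\int\ntr f\,d\nu$ and $\langle f,g\rangle=\tau(f^*g)$. We define an operator on $\cB$ and its adjoint by
\[
(\cS f)(\xi)=\int Y(\xi,\zeta)f(\zeta)Y(\xi,\zeta)^*\,d\nu(\zeta),\qquad
(\cS^*f)(\zeta)=\int Y(\xi,\zeta)^*f(\xi)Y(\xi,\zeta)\,d\nu(\xi).
\]
For $J\subseteq[n]$, we define $\cB_J$ in the same way from the uniform measure on $J$. We define $\cS_{IJ}:\cB_J\to\cB_I$ by $(\cS_{IJ}f)(a)=|J|^{-1}\sum_{b\in J}Y_{ab}f(b)Y_{ab}^*$.
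\end{defn}

\begin{defn}[Chains]
A \emph{chain} of length $T$ is either the \emph{ideal chain} $\cS^T$ or a \emph{sampled chain} $\cS_{J_0J_1}\cdots\cS_{J_{T-1}J_T}$, where the $J_l\subseteq[n]$ are deterministic sets of size at least $\sqrt n$.
\end{defn}

These operators preserve positivity. When $\|M'\|\le C$, they and their adjoints are bounded by a constant in both the $L^2$ norm and the operator norm.

\begin{prop}\label{prop:mixing}
Let $T_0=160m^2+2$. For every chain $\cK$ of fixed length $T$, the following hold w.o.p.
\begin{enumerate}
\item $\tau(\cK1)=1+O(n^{-1/20})$. If $\cK$ is sampled, then for all $a\in J_0$ and $b\in J_T$,
\[
\|(\cK1)(a)-(\cS^T1)(\xi_a)\|+\|(\cK^*1)(b)-(\cS^{*T}1)(\xi_b)\|=O(n^{-1/20}).
\]
\item If $T\ge T_0$, then for all $f,g\ge0$,
\begin{equation}\label{eq:mixing}
\big|\langle f,\cK g\rangle\,\tau(\cK1)-\langle f,\cK1\rangle\langle\cK^*1,g\rangle\big|\le n^{-1}\tau(f)\tau(g).
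\end{equation}
In particular,
\begin{equation}\label{eq:flat}
\cK g\le C\tau(g)\qquad\text{for all }g\ge0 .
\end{equation}
\end{enumerate}
\end{prop}

The idea is that averaging over the labels of one layer erases the off-diagonal entries in all neighboring layers, so that we can repeat the argument there. We write $\Ad(Y)$ for the map $f\mapsto YfY^*$.

\begin{defn}
For $P\subseteq H$, let $\cD_P$ act on matrices indexed by $[n]^H$ by setting the entry $(x,x')$ to $0$ unless $x_i=x_i'$ for all $i\in P$. Let $\cA_{H,P}=\cD_P\Ad(M_H)\cD_P$. We say that a map has \emph{nearly rank one} if it is within $O(n^{-1/20})$ of a map of rank at most one, in the $L^2\to L^2$ norm.
\end{defn}

\begin{lemma}\label{lem:induction}
Assume that $P$ meets every connected component of the undirected graph which $\Gamma_\alpha$ induces on $H$. Then w.o.p.\ $\cA_{H,P}^{4|H|}$ has nearly rank one, and $\langle1,\cA_{H,P}^T1\rangle=1+O(n^{-1/20})$ for every fixed $T$. Likewise, w.o.p.\ any given chain of length $4m$ has nearly rank one, and any given chain $\cK$ of fixed length has $\tau(\cK1)=1+O(n^{-1/20})$.
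\end{lemma}

\begin{proof}
We use induction on $|H|$. For $H=\emptyset$, the map is the identity on a one-dimensional space. Otherwise, choose $w\in P$ and use the labels for $(H,w)$. Let $P'$ consist of $P\setminus w$ and the neighbors of $w$ in $H$. Then $P'$ meets every component of $H\setminus w$, so the inductive hypothesis applies to $\cA'=\cA_{H\setminus w,P'}$. Let
\[
\Psi(\xi,\zeta)=\cD_{P\setminus w}\Ad(D_\zeta)\Ad(M_{H\setminus w})\Ad(D'_\xi)\cD_{P\setminus w},
\]
and consider chains defined with $\Psi$ in place of $\Ad(Y)$.

\emph{Ideal chains.} In the product $\Psi(\zeta_0,\zeta_1)\cdots\Psi(\zeta_{T-1},\zeta_T)$, each $D_{\zeta_l}$ and each $D'_{\zeta_l}$ occurs at most once. The inputs have mean $0$ and variance $1$, so $\Ebb\Ad(D_\zeta)=\cD_{\{i:\,i\to w\}}$ and $\Ebb\Ad(D'_\zeta)=\cD_{\{j:\,w\to j\}}$. Between the $l$th and $(l+1)$st copies of $M_{H\setminus w}$ we have $D'_{\zeta_{l-1}}$ and $D_{\zeta_{l+1}}$. Thus, for $T\ge4$, averaging over independent $\zeta_1,\dots,\zeta_{T-1}$ gives
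\[
\mathcal U(\zeta_0)\,(\cA')^{T-4}\,\mathcal V(\zeta_T)
\]
for some bounded maps $\mathcal U(\zeta_0)$ and $\mathcal V(\zeta_T)$. This is the kernel of the ideal chain. The chain therefore factors through $(\cA')^{T-4}$, so it has nearly rank one when $T=4|H|$. For any $T$, averaging over all of $\zeta_0,\dots,\zeta_T$ shows that the ideal chain $\cK$ has $\tau(\cK1)=\langle1,(\cA')^T1\rangle$, because the maps $\cD$ are self-adjoint and fix $1$.

\emph{Sampled chains.} Condition on $M_{H\setminus w}$ and on the labels of two endpoints $a\in J_0$ and $b\in J_T$. Only an $O(n^{-1/2})$ fraction of the paths from $a$ to $b$ pass through $a$ or $b$ in between. By Lemma \ref{lem:average}, the kernel of the sampled chain at $(a,b)$ is within $O(n^{-1/20})$ of the ideal kernel at $(\xi_a,\xi_b)$. Hence the sampled chain has nearly rank one when $T=4|H|$. The estimate for $\tau(\cK1)$ also follows from Lemma \ref{lem:average}.

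\emph{The map $\cA_{H,P}$.} Since $w\in P$, this map acts on block diagonal matrices and vanishes on their orthogonal complement. By \eqref{eq:blocks}, it is the $n\times n$ array with entries $n^{-1}A^{ww}(a,b)^2\Psi(\xi_a,\xi_b)$. By Theorem \ref{thm:bernstein}, replacing each $A^{ww}(a,b)^2$ with $1$ changes it by at most $n^{-1/3}$ w.o.p. After this replacement, its powers are sampled chains with every $J_l=[n]$. This completes the induction.

The statements about our original chains are the case $H=[m]$ and $P=\{1\}$, which is allowed because $\alpha$ is connected.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mixing}]
The first part follows from Lemmas \ref{lem:induction} and \ref{lem:average}. For the second part, write $\cK=\cS_1\cK'\cS_2$, where $\cS_1$ and $\cS_2$ are the first and last steps. A bounded map of nearly rank one has second exterior power of norm $O(n^{-1/20})$. Since $\cK'$ contains $40m$ consecutive chains of length $4m$, we get $\|\wedge^2\cK'\|=O(n^{-2m})$. The left side of \eqref{eq:mixing} is
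\[
\big|\big\langle\cS_1^*f\wedge\cS_1^*1,\ (\wedge^2\cK')(\cS_2g\wedge\cS_21)\big\rangle\big|.
\]
For $f,g\ge0$, we have $\|\cS_1^*f\|\le CK\tau(f)$ and $\|\cS_2g\|\le CK\tau(g)$. Since $K^2n^{-2m}=n^{-2}$, this proves \eqref{eq:mixing}. It follows that $\langle f,\cK g\rangle\le C\tau(f)\tau(g)$ for all $f\ge0$, which is \eqref{eq:flat}.
\end{proof}

\section{Singular Values Down to \texorpdfstring{$n^{-1/20}$}{a Polynomial Scale}}\label{sec:wegner}

In this section, we bound the number of small singular values of $X_p$ and show that their singular vectors are spread out.

\begin{prop}\label{prop:wegner}
Let $n/2\le p\le n$ and $n^{-1/20}\le\eta\le1$. Let $\Pi$ be the projection onto the right singular vectors of $X_p$ with singular values at most $\eta$. Let $U\in\cB$ have norm at most $C$, where $U$ may depend on $M'$. Then w.o.p.
\begin{equation}
\Big\|\frac1p\sum_{b=1}^pU(\xi_b)\,\Pi_{bb}\,U(\xi_b)^*\Big\|\le C\eta .
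\end{equation}
The same holds for left singular vectors. In particular, w.o.p.\ $X_p$ has at most $C\eta N$ singular values in $[0,\eta]$.
\end{prop}

Throughout this section, we condition on an $M'$ such that $\|M'\|\le C$ and Proposition \ref{prop:mixing} holds for $\cS^{T_0}$. We first let the number of blocks tend to infinity with $M'$ held fixed, and then return to $p$ blocks.

\subsection{The Limit of Infinitely Many Blocks}

For a polynomial $f$, consider $\Ebb[f(M^{(p)},M^{(p)*})_{11}\mid\xi_1]$ as an element of $\cB$. As $p\to\infty$, only walks which traverse each edge of a tree twice survive. Integrating out the label of a leaf applies $\cS$ or $\cS^*$. The limit is therefore $\cE[f(\mathbf c,\mathbf c^*)]$, where $\mathbf c$ is the $\cB$-valued circular element with conditional expectation $\cE$ and covariances
\[
\cE[\mathbf cg\mathbf c^*]=\cS g,\qquad\cE[\mathbf c^*g\mathbf c]=\cS^*g,\qquad\cE[\mathbf cg\mathbf c]=0
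\]
(see \cite{Shl96} and Chapter 9 of \cite{MS17}). We have $\|\mathbf c\|\le C$. Let $x=\mathbf c-z$, and for $\eta>0$ let
\[
P=\cE[\eta(xx^*+\eta^2)^{-1}],\quad Q=\cE[\eta(x^*x+\eta^2)^{-1}],\quad
\tilde P=\eta+\cS^*P,\quad\tilde Q=\eta+\cS Q .
\]
Since $\tau\circ\cE$ is a limit of traces, $\tau(P)=\tau(Q)$.

For an operator-valued semicircular element $s$, the expected resolvent $G=\cE[(s-Z)^{-1}]$ satisfies the Dyson equation $-G^{-1}=Z+\cE[sGs]$ whenever $Z$ has strictly positive imaginary part \cite[Chapters 9 and 10]{MS17}. We apply this with
$s=\left(\begin{smallmatrix}0&\mathbf c\\ \mathbf c^*&0\end{smallmatrix}\right)$ and
$Z=\left(\begin{smallmatrix}i\eta&z\\ \bar z&i\eta\end{smallmatrix}\right)$.
The diagonal entries of $G$ are $iP$ and $iQ$, so we obtain
\begin{equation}\label{eq:dyson}
P=(\tilde Q+|z|^2\tilde P^{-1})^{-1},\qquad Q=(\tilde P+|z|^2\tilde Q^{-1})^{-1}.
\end{equation}

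\begin{lemma}\label{lem:dyson}
We have $\|P\|,\|Q\|\le C$ for all $0<\eta\le1$, uniformly for $z$ in compact subsets of $\Cbb\setminus\{0\}$.
\end{lemma}

\begin{proof}
Let $\kappa=\tau(P)=\tau(Q)$. By \eqref{eq:dyson}, $Q\le|z|^{-2}(\eta+\cS Q)$. Iterating this and using \eqref{eq:flat},
\begin{equation}\label{eq:upper}
Q\le C\eta+C\cS^{T_0}Q\le C(1+\kappa).
\end{equation}
The same holds for $P$ with $\cS^*$. Thus it is enough to bound $\kappa$.

Assume that $\kappa$ exceeds a large constant. Let $f=P/\kappa$ and $g=Q/\kappa$, which have norm at most $C$, and let $b_j=\langle f,\cS^jg\rangle$. Applying $\tau$ to the first inequality in \eqref{eq:upper} gives $\tau(\cS^{T_0}g)\ge c$. Similarly, $\tau(\cS^{*T_0}f)\ge c$. By \eqref{eq:mixing}, $b_{T_0}\ge c$. On the other hand, $P\le\tilde Q^{-1}$ gives $\langle P,\cS Q\rangle\le1$, so $b_1\le\kappa^{-2}$. We now show that if $b_j$ is small then so is $b_{j+1}$.

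Let $\Sigma=\tilde Q^{1/2}\tilde P\tilde Q^{1/2}$ and
\[
\mathcal F(\eta)=\tau\big(\log(|z|^2+\Sigma)\big)-\langle P,\cS Q\rangle .
\]
The first term is $K^{-1}\int\log\det(|z|^2+\tilde Q\tilde P)\,d\nu$. By \eqref{eq:dyson}, its derivative in $\eta$ is $\tau(P\tilde Q')+\tau(Q\tilde P')$. Since $\tilde Q'=1+\cS Q'$ and $\tilde P'=1+\cS^*P'$, we get $\mathcal F'=2\kappa\ge0$. Hence $\mathcal F(\eta)\le\mathcal F(1)\le C$, and so $\tau(\log(|z|^2+\Sigma))\le C$. It follows that for $t\ge1$, the spectral projection of $\Sigma$ onto $(e^t,\infty)$ has trace at most $C/t$.

We have $Q=\tilde Q^{1/2}(|z|^2+\Sigma)^{-1}\tilde Q^{1/2}$ and $\|\tilde Q\|\le C\kappa$. Splitting along this spectral projection gives
\[
\cS g\le\tilde Q/\kappa\le Ce^tg+g_t,\qquad\text{where }g_t\ge0\text{ and }\tau(g_t)\le C/t .
\]
Pairing with the bounded positive element $\cS^{*j}f$, we get $b_{j+1}\le Ce^tb_j+C/t$ for all $t\ge1$ and $j<T_0$. Thus $b_{T_0}$ is at most a function of $\kappa$ which tends to $0$ as $\kappa\to\infty$ and does not depend on $n$ or $\eta$. Since $b_{T_0}\ge c$, we conclude that $\kappa\le C$.
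\end{proof}

\subsection{Finitely Many Blocks}

We need concentration for $K\times K$ matrices, where $K$ can be much larger than the number of independent variables. We use the polynomial method of \cite{CGTvH24} to turn an estimate whose constant depends on $K$ into one whose constant does not.

\begin{proof}[Proof of Proposition \ref{prop:wegner}]
Let $z'=z\sqrt{n/p}$, and for every $j\ge1$ let $X^{(j)}=M^{(j)}-z'$. Then $X_p=\sqrt{p/n}\,X^{(p)}$. By Lemma \ref{lem:norm}, there is a constant $C_0\ge4$ such that $\|\mathbf c-z'\|^2\le C_0$ and $\Ebb\ntr(X^{(j)*}X^{(j)})^k\le C_0^k$ for $k\le j$.

Let $d$ be the least even integer which is at least $C_0\eta^{-2}$, and let $h(t)=(1-t/C_0)^d$. Then $h\ge0$ everywhere, $h\ge c$ on $[0,2\eta^2]$, and $h(t)\le\eta^2/(t+\eta^2)$ on $[0,C_0]$. Define
\[
F_j=\frac1j\sum_{b=1}^jU(\xi_b)\,h(X^{(j)*}X^{(j)})_{bb}\,U(\xi_b)^*,\qquad F_\infty=\lim_{j\to\infty}\Ebb F_j .
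\]
The matrix in the proposition is at most $CF_p$, and $\|F_\infty\|\le C\eta$ by Lemma \ref{lem:dyson}. It remains to compare $F_p$ with $F_\infty$. Fix $q$, let $d_0=2q(d+1)$, and consider $\psi(1/j)=\Ebb\ntr(F_j-F_\infty)^{2q}$. We make three observations.

\begin{enumerate}
\item \emph{For $j\ge d_0$, $|\psi(1/j)|\le C$.} The map which sends $h(X^{(j)*}X^{(j)})$ to $F_j$ is bounded in every normalized Schatten norm, and $h(t)^{2q}\le1+(t/C_0)^{2qd}$ for $t\ge0$.

\item \emph{$\psi$ is a polynomial of degree at most $d_0$.} Expand $\psi(1/j)$ as a sum over block indices. The expectation of a term depends only on which indices are equal, and a pattern with $s$ distinct indices occurs $j(j-1)\cdots(j-s+1)$ times. Terms with an odd number of entries of $A$ vanish, so each normalizing factor is $j^{-l}$ for an integer $l\le d_0$. Positive powers of $j$ cannot remain, by the first observation.

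\item \emph{$\psi$ vanishes to order at least $q$ at $0$.} For this step we let $j\to\infty$ and allow constants to depend on $n$. The previous argument also gives $\Ebb F_j-F_\infty=O(1/j)$. Resampling $\xi_a$ and row $a$ of $A$ changes only block row $a$ and block column $a$ of $X^{(j)}$. It therefore changes $h(X^{(j)*}X^{(j)})$ by a matrix of bounded rank. By Lemma \ref{lem:norm} with $k=j$, every moment of $\|X^{(j)}\|$ is bounded, so the change in $F_j$ has $L^{2q}$ norm $O(1/j)$. Burkholder's martingale inequality gives $\Ebb\|F_j-\Ebb F_j\|^{2q}=O(j^{-q})$.
\end{enumerate}

Let $\beta=1/(4d_0^2)$ and let $B$ be the maximum of $|\psi|$ on $[0,\beta]$. Markov's inequality for polynomials says that $|\psi'|\le2d_0^2B/\beta$ on this interval. Every point of the interval is within $\beta^2$ of some $1/j$ with $j\ge4d_0^2$. Hence $B\le C+B/2$, so $B\le C$. Applying Markov's inequality $q$ times and using Taylor's theorem at $0$,
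\[
\psi(1/p)\le C(8d_0^4/p)^q=O(n^{-3q/5}),
\]
since $d_0=O(n^{1/10})$. Therefore
\[
\Pr\big(\|F_p-F_\infty\|>n^{-1/20}\big)\le Kn^{q/10}\psi(1/p)=O(Kn^{-q/2}).
\]
As $q$ is arbitrary, this proves the bound. The argument for left singular vectors is the same. For the last statement, take $U=1$ and take the trace.
\end{proof}

\section{The Smallest Singular Values}\label{sec:small}

In this section, we prove the following theorem.

\begin{thm}\label{thm:small}
Under the assumptions of Theorem \ref{thm:main}, let $z\ne0$ and let $\sigma_1,\dots,\sigma_N$ be the singular values of $M-z$. There is a constant $C$ such that for large $n$, with probability at least $1-n^{-1/80}$,
\[
\sum_{i=1}^N\log^+\left(n^{-C}/\sigma_i\right)\le Nn^{-1/80}.
\]
\end{thm}

We build $X_n=M-z$ from a slightly smaller $X_p$ by adding vertices to the first layer, $R$ at a time. Our parameters are
\[
\gamma=\frac1{200},\qquad r=\lceil n^{19/20}\rceil,\qquad T=(2m+2)(T_0+3),\qquad R=Tr .
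\]
Given $p$ with $n/2\le p\le n-R$, we let $J=[p]$, we let $I_1,\dots,I_T$ be the next $T$ intervals of length $r$, and we let $I$ be their union.

\subsection{Connecting the Left and Right Singular Vectors}

We first show that the transfer operator does not annihilate an approximate null vector.

\begin{lemma}\label{lem:visible}
Let $\Lambda$ be the block diagonal matrix with blocks $(\cS^{*(T+1)}1)(\xi_b)$ for $b\in J$. W.o.p.\ every unit vector $v$ with $\|X_pv\|\le1/n$ satisfies $v^*\Lambda v\ge n^{-\gamma}$. The same holds with $X_p^*$ and $\cS$ in place of $X_p$ and $\cS^*$.
\end{lemma}

\begin{proof}
Condition on an $M'$ with $\|M'\|\le C$. Let $e$ be the spectral projection of $\Lambda$ onto $[0,n^{-\gamma/2}]$. It is block diagonal, and its block $e_b$ is a function of $\xi_b$. Fix an integer $u$, and let $Z=(M_{JJ}^{T+1}e)^{u^2}$ and $k=(T+1)u^2$.

We expand $\Ebb\|Z\|_{\HS}^2$ as a sum over pairs of walks of length $k$ with common endpoints, and we group the terms by their pattern of equalities. There are $O(1)$ patterns. Consider one with $s$ distinct vertices in which every entry of $A$ that appears is used at least twice. View these entries as directed edges and choose a spanning tree among them. If $s'$ steps lie outside the tree, then $2(s-1)+s'\le2k$. Divide the first walk into $u$ windows of $(T+1)u$ steps. There are two cases.
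\begin{enumerate}
\item Every window repeats a vertex. A closed directed walk cannot stay in a tree, so $s'\ge u$. The pattern contributes at most $Cn^{s-k}K\le CNn^{-u/2}$.
\item Some window has distinct vertices, and hence independent labels. Its matrix is a product of $u$ factors of the form $Y_{a_0a_1}\cdots Y_{a_Ta_{T+1}}e_{a_{T+1}}$. Integrate its squared Hilbert--Schmidt norm over the labels from left to right. Each factor produces a block of $e\Lambda e$, which has norm at most $n^{-\gamma/2}$. The result is at most $Kn^{-\gamma u/2}$. By the Cauchy--Schwarz inequality, the pattern contributes at most $Cn^{s-k}Kn^{-\gamma u/4}\le CNn^{-\gamma u/4}$.
\end{enumerate}
Thus $\|Z\|\le|z|^k/2$ except with probability $O(Nn^{-\gamma u/4})$. When $\|M\|\le C$, we also have
\[
\|Zv-z^kv\|\le C\big(\|(1-e)v\|+1/n\big).
\]
Hence $\|(1-e)v\|\ge c$, and $v^*\Lambda v\ge c^2n^{-\gamma/2}\ge n^{-\gamma}$ for large $n$. Since $u$ is arbitrary, this holds w.o.p. The second statement follows by taking adjoints.
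\end{proof}

We can now show that paths through the new vertices connect many approximate left null vectors to approximate right null vectors, however few of these there are.

\begin{lemma}\label{lem:path}
Let $0<\eta'\le1/n$ and let $k$ be the number of singular values of $X_p$ in $[0,\eta']$. Let $V$ and $W$ be the $pK\times k$ matrices of the corresponding right and left singular vectors, and let
\[
F_{\mathrm{path}}=M_{JI_1}M_{I_1I_2}\cdots M_{I_{T-1}I_T}M_{I_TJ}.
\]
The expected number of singular values of $W^*F_{\mathrm{path}}V$ which are at least $n^{-T-m}$ is at least $cn^{-2\gamma}\,\Ebb k-1/N$.
\end{lemma}

\begin{proof}
Condition on everything except the $T+1$ blocks of $A$ which appear in $F_{\mathrm{path}}$. This determines $V$ and $W$, whose $K\times k$ blocks we denote by $V_b$ and $W_b$. We may assume that $k\ge1$. At a cost of $1/N$, we may also assume that $\|M'\|\le C$ and that the conclusions of Proposition \ref{prop:mixing} and Lemma \ref{lem:visible} hold. In the same way, we may assume that for all $a\in I$,
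\begin{equation}\label{eq:spread}
\Big\|\sum_{b\in J}Y_{ba}^*W_bW_b^*Y_{ba}\Big\|\le Cr,\qquad\Big\|\sum_{b\in J}Y_{ab}V_bV_b^*Y_{ab}^*\Big\|\le Cr .
\end{equation}
This is Proposition \ref{prop:wegner} with $\eta=n^{-1/20}$, applied conditionally on $\xi_a$.

Let $\va=(a_0,\dots,a_{T+1})$ range over $J\times I_1\times\dots\times I_T\times J$. Then $Z=n^{(T+1)/2}W^*F_{\mathrm{path}}V$ can be written as
\[
Z=\sum_{\va}\Big(\prod_{l=0}^TA(a_l,a_{l+1})\Big)Z_{\va},\qquad
Z_{\va}=W_{a_0}^*Y_{a_0a_1}\cdots Y_{a_Ta_{T+1}}V_{a_{T+1}} .
\]

\emph{Step 1: The second moment.} Let $f(b)=W_bW_b^*$ and $g(b)=V_bV_b^*$, so that $\tau(f)=\tau(g)=k/(pK)$. Let $\cK$ be the sampled chain along $J,I_1,\dots,I_T,J$. By Lemma \ref{lem:visible} and the first part of Proposition \ref{prop:mixing}, both $\langle f,\cK1\rangle$ and $\langle\cK^*1,g\rangle$ are at least $\frac12n^{-\gamma}k/(pK)$. By \eqref{eq:mixing},
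\begin{equation}\label{eq:second}
\sigma:=\Ebb\|Z\|_{\HS}^2=\sum_{\va}\|Z_{\va}\|_{\HS}^2=p^2r^TK\langle f,\cK g\rangle\ge cn^{-2\gamma}r^Tk^2/K .
\end{equation}

\emph{Step 2: Flattenings.} As in \cite{HP93,BLNvH25}, we apply Theorem \ref{thm:khintchine} once for each of the $T+1$ steps of the path. This gives $\Ebb\|Z\|_4^4\le C\sum\|Z^\flat\|_4^4$, where the sum is over $2^{T+1}$ \emph{flattenings} $Z^\flat$. A flattening is a block matrix with blocks $Z_{\va}$, in which each pair $(a_l,a_{l+1})$ has been assigned either to the row index or to the column index. Every flattening has $\|Z^\flat\|_{\HS}^2=\sigma$. We claim that
\begin{equation}\label{eq:flattening}
\|Z^\flat\|^2\le Cr^Tk/K .
\end{equation}

For $1\le l\le T$, call $a_l$ a \emph{switch} if its two pairs are on different sides, and let $s$ be the number of switches. Up to zero rows and columns, $Z^\flat$ is a direct sum over the values of the switches, so we may fix these values. Each remaining $a_l$ then indexes only rows or only columns. We use the fact that the squared norm of a block matrix is at most the sum of the squared norms of the pieces obtained by fixing some of its indices.

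If $s\ge2m+2$, we fix all of the indices and get $\|Z^\flat\|^2\le Cn^2r^{T-s}\le Cr^T/K$.

Otherwise, there are $T_0+3$ consecutive indices among $a_1,\dots,a_T$ which are not switches. They are all on the same side. By symmetry under adjoints, we may assume that they index columns. Let $\omega$ consist of the middle $T_0+1$ of them. Fix all indices except $a_0$ and $\omega$, and write $b=a_{T+1}$. The resulting piece has blocks $Z'_{a_0}Z''_\omega$, where
\[
Z'_{a_0}=W_{a_0}^*Y_{a_0a_1},\qquad Z''_\omega=Y_{a_1a_2}\cdots Y_{a_Tb}V_b .
\]
Applying \eqref{eq:flat} to the sampled chain along $\omega$,
\[
\sum_\omega Z''_\omega Z''^*_\omega\le Cr^{T_0+1}\|V_b\|_{\HS}^2/K .
\]
The squared norm of the piece is at most this bound times a factor coming from $Z'$. If $a_0$ indexes columns, the factor is $\|\sum Z'_{a_0}Z'^*_{a_0}\|\le C$. If $a_0$ indexes rows, it is $\|\sum Z'^*_{a_0}Z'_{a_0}\|\le Cr$ by \eqref{eq:spread}, and in this case $s\ge1$. In both cases the factor is at most $Cr^s$. We now sum over $b$, using $\sum_b\|V_b\|_{\HS}^2=k$, and over the $r^{T-s-T_0-1}$ values of the other fixed indices which are not switches. This proves \eqref{eq:flattening}.

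\emph{Step 3: Counting.} By Step 2, $\Ebb\|Z\|_4^4\le C\sigma r^Tk/K$. Let $k'$ be the number of singular values of $Z$ whose square is at least $\sigma/(2k)$. By the Cauchy--Schwarz inequality, $\sigma\le\sigma/2+(\Ebb k'\cdot\Ebb\|Z\|_4^4)^{1/2}$. Together with \eqref{eq:second}, this gives $\Ebb k'\ge cn^{-2\gamma}k$. Since $\sigma/(2k)\ge1/K$, the corresponding singular values of $W^*F_{\mathrm{path}}V$ are at least $n^{-T-m}$.
\end{proof}

\subsection{A Lower Bound for the Mean of a Log-Determinant}

\begin{defn}
For a square matrix $X$ and $\eta>0$, let $\Phi_\eta(X)=\log\det(XX^*+\eta^2)$.
\end{defn}

By the Cauchy--Binet formula, $e^{\Phi_\eta(X)}$ is the squared norm of the vector of maximal minors of $(X,\ \eta I)$. Thus $\Phi_\eta(X(t))$ is subharmonic whenever $X(t)$ is a polynomial in $t\in\Cbb$. The next lemma strengthens the resulting mean value inequality by using one Taylor coefficient, with no assumption on the others.

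\begin{lemma}\label{lem:lifting}
Let $X(t)=X_0+F(t)$, where $F$ is a matrix polynomial with $F(0)=0$. Let $G=X_0^*(X_0X_0^*+\eta^2)^{-1}$, let $\Theta_l$ be the coefficient of $t^l$ in $(1+F(t)G)^{-1}F(t)$, and let
\[
B_l=\eta\,(X_0X_0^*+\eta^2)^{-1/2}\,\Theta_l\,(X_0^*X_0+\eta^2)^{-1/2}.
\]
Then for every $l\ge1$,
\[
\avg_{|t|=1}\Phi_\eta(X(t))\ge\Phi_\eta(X_0)+\frac1{l+1}\log\det(1+B_lB_l^*).
\]
\end{lemma}

\begin{proof}
Let $D_1=(X_0X_0^*+\eta^2)^{1/2}$ and $D_2=(X_0^*X_0+\eta^2)^{1/2}$. For any matrix $F$,
\[
\begin{pmatrix}X_0+F&\eta\end{pmatrix}
\begin{pmatrix}X_0^*D_1^{-1}&\eta D_2^{-1}\\ \eta D_1^{-1}&-X_0D_2^{-1}\end{pmatrix}
=\begin{pmatrix}(1+FG)D_1&\eta FD_2^{-1}\end{pmatrix},
\]
and the square matrix on the left is unitary. So if $1+FG$ is invertible, then
\begin{equation}\label{eq:ratio}
\Phi_\eta(X_0+F)=\Phi_\eta(X_0)+\log|\det(1+FG)|^2+\log\det(1+BB^*),
\end{equation}
where $B=\eta D_1^{-1}(1+FG)^{-1}FD_2^{-1}$.

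Let $S_u$ be the $(l+1)\times(l+1)$ matrix with ones directly above the diagonal, $u$ in the bottom left corner, and zeros elsewhere. We define $X(S_u)$ by replacing each $t^j$ with a tensor factor $S_u^j$. For $|u|=1$, $S_u$ is unitary and its eigenvalues are the $(l+1)$st roots of $u$. By subharmonicity in $u$,
\[
\Phi_\eta(X(S_0))\le\avg_{|u|=1}\Phi_\eta(X(S_u))=(l+1)\avg_{|t|=1}\Phi_\eta(X(t)).
\]
Now apply \eqref{eq:ratio} to $X(S_0)=X_0\otimes1+F(S_0)$. Since $S_0$ is nilpotent, the middle term vanishes and $B=\sum_jB_j\otimes S_0^j$. This has $B_l$ as a submatrix, so
\[
\Phi_\eta(X(S_0))\ge(l+1)\Phi_\eta(X_0)+\log\det(1+B_lB_l^*).\qedhere
\]
\end{proof}

\subsection{Adding Vertices}

\begin{defn}
Let $\phi(p,L)=\Ebb\,\Phi_{e^{-L}}(X_p)$ and let $L_0=10(T+m)\log n$.
\end{defn}

The function $\phi(p,L)$ decreases in $L$. We show that adding $R$ vertices gains a definite fraction of what we would lose by doubling $L$.

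\begin{prop}\label{prop:step}
For $n/2\le p\le n-R$ and $L_0\le L\le2N$,
\[
\phi(p+R,L)\ge\phi(p,L)+n^{-3\gamma}\big(\phi(p,L)-\phi(p,2L)\big)-CRK\log n .
\]
\end{prop}

\begin{proof}
Let $\eta=e^{-L}$, and take $k$, $V$ and $W$ as in Lemma \ref{lem:path} with $\eta'=e^{-0.9L}$.

\emph{Step 1: The cost of doubling $L$.} A singular value $\sigma$ of $X_p$ contributes $\log\frac{\sigma^2+e^{-2L}}{\sigma^2+e^{-4L}}$ to $\Phi_\eta(X_p)-\Phi_{\eta^2}(X_p)$. This is always at most $2L$, and it is at most $e^{-0.2L}\le1/N$ if $\sigma>\eta'$. Thus
\begin{equation}\label{eq:doubling}
\phi(p,L)-\phi(p,2L)\le2L\,\Ebb k+1 .
\end{equation}

\emph{Step 2: The gain on the unit circle.} We apply Lemma \ref{lem:lifting} with $l=2T$ to
\[
X(t)=\begin{pmatrix}X_p&tM_{JI}\\ tM_{IJ}&t^2M_{II}-z\end{pmatrix}.
\]
Here $X_0=X_p\oplus(-z)$, so $\Phi_\eta(X_0)\ge\Phi_\eta(X_p)-CRK$. The matrix $G$ is also a direct sum, and on $I$ it is the scalar $-\chi$, where $\chi=\bar z/(|z|^2+\eta^2)$. Let $\Theta$ be the $(J,J)$ block of $\Theta_{2T}$.

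Multiply the $T+1$ blocks of $A$ which appear in $F_{\mathrm{path}}$ by signs $s_0,\dots,s_T$, and let $\Theta(s)$ be the resulting value of $\Theta$. We claim that
\begin{equation}\label{eq:walsh}
\avg_{s\in\{\pm1\}^{T+1}}s_0\cdots s_T\,\Theta(s)=\chi^TF_{\mathrm{path}} .
\end{equation}
Indeed, a term in the expansion of $\sum_j(-FG)^jF$ survives this average only if it uses each of these $T+1$ blocks. Their degrees in $t$ already add up to $2T$, so the term uses each of them once and uses no other block. As it starts in $J$, their order is forced.

The entries of $A$ are symmetric, so each $W^*\Theta(s)V$ has the same distribution as $W^*\Theta V$. For an average of matrices, the number of singular values which reach a given threshold is at most the sum of these numbers for the individual matrices. By \eqref{eq:walsh} and Lemma \ref{lem:path}, the expected number of singular values of $W^*\Theta V$ which are at least $|\chi|^Tn^{-T-m}$ is therefore at least $cn^{-2\gamma}\Ebb k-1/N$.

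The matrices $(X_pX_p^*+\eta^2)^{-1/2}$ and $(X_p^*X_p+\eta^2)^{-1/2}$ preserve the ranges of $W$ and $V$ respectively, and they are at least $e^{0.9L}/\sqrt2$ there. So each of these singular values gives a singular value of $B_{2T}$ which is at least $ce^{0.8L}n^{-T-m}\ge e^{L/2}$. Lemma \ref{lem:lifting} now yields
\begin{equation}\label{eq:gain}
\Ebb\avg_{|t|=1}\Phi_\eta(X(t))\ge\phi(p,L)+cn^{-2\gamma}L\,\Ebb k-CRK .
\end{equation}

\emph{Step 3: Returning to $t=1$.} Let
\[
\hat X(u)=\begin{pmatrix}X_p&M_{JI}\\ uM_{IJ}&uM_{II}-z\end{pmatrix}.
\]
Then $\hat X(1)=X_{p+R}$, and for $|t|=1$ the matrices $X(t)$ and $\hat X(t^2)$ are unitarily equivalent. The maximal minors of $(\hat X(u),\ \eta I)$ are polynomials in $u$ of degree at most $RK$.

Let $\beta=n^{-3}N^{-2}$. For every $\zeta\in\Cbb$ and $|u_0|=1$, the average of $\log|u-\zeta|$ over $u\in[1,1+\beta]$ is at least $\log|u_0-\zeta|-\log(C/\beta)$. Apply this to each root of the inner product of the vector of minors at $u$ with the normalized vector of minors at $u_0$. We get
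\begin{equation}\label{eq:remez}
\avg_{1\le u\le1+\beta}\Phi_\eta(\hat X(u))\ge\max_{|u_0|=1}\Phi_\eta(\hat X(u_0))-CRK\log n .
\end{equation}
For real $u$, $\hat X(u)$ is the matrix $X_{p+R}$ obtained after multiplying the rows of the smooth input $A^{1j_0}$ which are indexed by $I$ by $u$. The density of this input has bounded variation and bounded support. So for $1\le u\le1+\beta$, this changes the joint distribution of the inputs by $O(n^2\beta)$ in total variation. We always have $|\Phi_\eta(\hat X(u))|\le CN^2$, so $\Ebb\,\Phi_\eta(\hat X(u))\le\phi(p+R,L)+1$. Combining this with \eqref{eq:remez}, \eqref{eq:gain} and \eqref{eq:doubling} proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
For $L\ge L_0$, let $\delta(p,L)=\phi(p,L_0)-\phi(p,L)\ge0$. We always have $\|M\|\le n^C$, so the interlacing of singular values gives $\phi(p+R,L_0)\le\phi(p,L_0)+CRK\log n$. By Proposition \ref{prop:step}, there is an $\varepsilon=CRK\log n$ such that
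\begin{equation}\label{eq:recurrence}
\delta(p+R,L)\le\delta(p,L)-n^{-3\gamma}\big(\delta(p,2L)-\delta(p,L)\big)+\varepsilon .
\end{equation}
Start from $p=n-\lceil n^{4\gamma}\rceil R\ge n/2$ and $L=L_0$, where $\delta=0$. While $L<N$, make one of the following moves.
\begin{enumerate}
\item If $\delta(p,2L)-\delta(p,L)\le2n^{3\gamma}\varepsilon$, replace $L$ with $2L$.
\item Otherwise, replace $p$ with $p+R$. By \eqref{eq:recurrence}, this decreases $\delta$ by at least $\varepsilon$.
\end{enumerate}
There are at most $\log_2N$ moves of the first kind. Since $\delta\ge0$, there are at most $2n^{3\gamma}\log_2N$ moves of the second kind, so $p$ stays below $n$. Once $L\ge N$, we add the remaining vertices, and by \eqref{eq:recurrence} each group of $R$ increases $\delta$ by at most $\varepsilon$. We conclude that
\[
\delta(n,N)\le Cn^{4\gamma}\varepsilon\le Nn^{-1/40}.
\]
By Markov's inequality, with probability at least $1-n^{-1/80}$,
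\[
\sum_{i=1}^N\log\frac{\sigma_i^2+e^{-2L_0}}{\sigma_i^2+e^{-2N}}\le Nn^{-1/80}.
\]
All terms are non-negative, and a term with $\sigma_i\le e^{-N}$ would be larger than $N$. Thus every $\sigma_i$ exceeds $e^{-N}$, and the $i$th term is at least $\log^+(e^{-L_0}/(2\sigma_i))$.
\end{proof}

\section{The Limiting Distribution of the Eigenvalues}

We now prove the three theorems from the introduction.

\subsection{The General Case}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We check the conditions of Theorem \ref{thm:herm} for each $z\ne0$. The singular values of $M-z$ converge by Proposition \ref{prop:moments}, and w.o.p.\ they are bounded by Lemma \ref{lem:norm}. Apply Proposition \ref{prop:wegner} with $p=n$ at the dyadic scales between $n^{-1/20}$ and $1$, and apply Theorem \ref{thm:small}. With probability $1-o(1)$, for each fixed $\eta\le1/2$,
\[
\frac1N\sum_{\sigma_i\le\eta}\log\frac1{\sigma_i}\le C\eta\log\frac1\eta+Cn^{-1/20}\log n+n^{-1/80}.
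\]
This is the required uniform integrability. The eigenvalues therefore converge to the measure whose logarithmic potential agrees almost everywhere with that of $\mu_\alpha$, which is $\mu_\alpha$ itself.

Formula \eqref{eq:moments} does not involve the distributions of the horizontal edges. It vanishes unless the word has equally many letters $x_\alpha$ and $x_\alpha^*$, so $\mu_\alpha$ is rotation invariant. The word $x_\alpha^kx_\alpha^{*k}$ has only one pairing $\pi$, and $\rho(\pi,\pi)=\pi$, so $\varphi(x_\alpha^kx_\alpha^{*k})=1$. By Weyl's inequality, the eigenvalues of $M$ satisfy $N^{-1}\sum_i|\lambda_i|^{2k}\le\ntr(M^kM^{*k})$. Hence $\int|\lambda|^{2k}\,d\mu_\alpha\le1$ for all $k$, and $\mu_\alpha$ is supported in the closed unit disc.
\end{proof}

\subsection{Special Case: The Circular Law}

\begin{proof}[Proof of Theorem \ref{thm:circular}]
First assume that $\Gamma_\alpha$ is strongly connected. We show by induction on the length of the word that $\pi_1=\dots=\pi_m$ in every nonzero term of \eqref{eq:moments}.

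The pairing $\pi_1$ contains a pair $\{l,l'\}$ of adjacent letters. The gap between them is either the row gap of both or the column gap of both. We treat the first case, and the second is the same with the arcs reversed. Suppose that $\pi_i$ contains $\{l,l'\}$ and that $i\to j$. The gap between $l$ and $l'$ is a singleton of $\hat\pi_i$, so the part of $\rho(\pi_i,\pi_j)$ which contains $l$ lies in $\{l,l'\}$. As $\Omega_1^{ij}=0$, this part is $\{l,l'\}$. Thus $l$ and $l'$ use the same entry of $A^{jj}$, so they are paired in $\pi_j$.

By strong connectivity, $\{l,l'\}$ belongs to every $\pi_j$, and hence it is a part of every $\rho(\pi_i,\pi_j)$. We delete these two letters and apply the inductive hypothesis.

When all of the pairings are equal, the term is $1$. Thus \eqref{eq:moments} equals $|NC_2(\epsilon)|$, so $x_\alpha$ is a circular element and $\mu_\alpha$ is uniform on the unit disc.

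In general, order the strong components $H_1,\dots,H_t$ so that every spoke $(i,j)\in E'$ has $j$ in an earlier component than $i$. Let $G_b$ act as $M_{H_b}$ on the coordinates in $H_b$ and as the identity on the others. Let $D_b$ be the product of the diagonal matrices $\diag_x(A^{ij}(x_i,x_j))$ over the spokes $(i,j)\in E'$ with $j\in H_b$. Comparing entries,
\begin{equation}\label{eq:circuit}
M=G_1D_1G_2D_2\cdots D_{t-1}G_t .
\end{equation}
Along a subsequence, the expected joint moments of all of these factors converge to those of bounded operators in a tracial von Neumann algebra. Each $G_b$ converges to a circular element, which has $\log\Delta=-1/2$. The diagonal matrix of the spoke $(i,j)$ converges to a self-adjoint element with distribution $\Omega^{ij}$. Since $\Delta$ is multiplicative, this proves \eqref{eq:logmean}.

By Jensen's inequality, each integral on the right of \eqref{eq:logmean} is at most $0$. So if $t\ge2$, the left side is at most $-1$, while it equals $-1/2$ for the circular law.
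\end{proof}

\subsection{Special Case: The Z-Shape}

We use the following facts about $R$-diagonal elements. These are the elements $x$ whose only nonzero free cumulants are the alternating ones of even length in $x$ and $x^*$.

\begin{thm}[Lecture 15 of \cite{NS06} and Theorem 4.4 of \cite{HL00}]\label{thm:HL}
The following hold in a tracial von Neumann algebra.
\begin{enumerate}
\item Let $d$ be self-adjoint with a symmetric distribution, and let $\tilde d$ be $R$-diagonal with $|\tilde d|$ distributed as $|d|$. Then the alternating cumulants of $\tilde d$ are the even cumulants of $d$.
\item The product of an $R$-diagonal element and an element which is $*$-free from it is $R$-diagonal.
\item Let $x$ be $R$-diagonal, and assume that the distribution $\theta$ of $x^*x$ is not a point mass. If $S$ is the $S$-transform of $\theta$, then $\mu_x(\{|\lambda|\le S(t-1)^{-1/2}\})=t$ for $\theta(\{0\})<t<1$.
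\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:Z}]
For the Z-shape, \eqref{eq:circuit} reads $M=G_1D_1G_2$. In the limit, $x_\alpha=c_1dc_2$, where $d$ has distribution $\Omega$. This has the same Brown measure as $dh$, where $h=c_2c_1$ is the limit of $n^{-1}A^{11}\otimes A^{22}$. The joint moments of $h$ and $h^*$ are the squares of those of a circular element, so $|h|$ has distribution $\Omega_\otimes$.

We first show that $d$ and $h$ are $*$-free. We write $\varphi_\sigma$ and $\kappa_\sigma$ for the products of moments and of free cumulants over the parts of a non-crossing partition $\sigma$. For polynomials $f_1,\dots,f_k$, the count in Proposition \ref{prop:moments} and the moment-cumulant formula give
\begin{align*}
\varphi\big(f_1(d)h^{\epsilon_1}\cdots f_k(d)h^{\epsilon_k}\big)
&=\sum_{\pi_1,\pi_2\in NC_2(\epsilon)}\varphi_{\hat\pi_1\wedge\hat\pi_2}[f_1(d),\dots,f_k(d)]\\
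&=\sum_{\sigma\in NC(k)}\kappa_\sigma[f_1(d),\dots,f_k(d)]\cdot\big|\{\pi\in NC_2(\epsilon):\sigma\le\hat\pi\}\big|^2 .
\end{align*}
Let $\sigma'$ be the Kreweras complement of $\sigma$, viewed as a partition of the letters. Then $\sigma\le\hat\pi$ exactly when $\pi\le\sigma'$. So the last factor is
\[
\varphi_{\sigma'}[c_1^{\epsilon_1},\dots,c_1^{\epsilon_k}]^2=\varphi_{\sigma'}[h^{\epsilon_1},\dots,h^{\epsilon_k}].
\]
This is the formula for the mixed moments of free variables \cite[Theorem 14.4]{NS06}, so $d$ and $h$ are $*$-free.

Next, expand a word in $dh$ and $h^*d$ in free cumulants. By freeness and symmetry, the only non-crossing partitions which contribute are those in which every part has even size and contains either only letters $d$ or no letters $d$. In such a partition, consecutive elements of a part have positions of opposite parity. A letter $d$ has an odd position if it comes from $dh$ and an even position if it comes from $h^*d$, so these two kinds alternate within each part.

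By the first part of Theorem \ref{thm:HL}, $dh$ therefore has the same joint moments with its adjoint as $\tilde dh$, where $\tilde d$ is taken $*$-free from $h$. By the second part, $dh$ is $R$-diagonal. The distribution of $|dh|$ is $\Omega\opr\Omega_\otimes$. It is not a point mass, and it has mass $\Omega(\{0\})$ at $0$ because $h$ has trivial kernel. The third part of Theorem \ref{thm:HL} now gives the formula.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMP20} K. Ahn, D. Medarametla, and A. Potechin. Graph matrices: Norm bounds and applications. arXiv:1604.03423.

\bibitem{AK21} J. Alt and T. Kr\"uger. Inhomogeneous circular law for correlated matrices. \emph{J. Funct. Anal.} 281, 2021.

\bibitem{BLNvH25} A. S. Bandeira, K. Lucca, P. Nizi\'c-Nikolac, and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. In \emph{STOC}, 2025.

\bibitem{BC12} C. Bordenave and D. Chafa\"i. Around the circular law. \emph{Probab. Surveys} 9, 2012.

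\bibitem{Bro86} L. G. Brown. Lidskii's theorem in the type II case. In \emph{Geometric Methods in Operator Algebras (Kyoto, 1983)}. Longman, 1986.

\bibitem{CP20} W. Cai and A. Potechin. The spectrum of the singular values of Z-shaped graph matrices. arXiv:2006.14144.

\bibitem{CP22} W. Cai and A. Potechin. On mixing distributions via random orthogonal matrices and the spectrum of the singular values of multi-Z shaped graph matrices. arXiv:2206.02224.

\bibitem{CGTvH24} C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel. A new approach to strong convergence. arXiv:2405.16026.

\bibitem{CKMYZ26} B. Collins, Y. Kitagawa, A. Miyagawa, W. Yuan, and P. Zhong. Brown measures and spectral convergence for arbitrary GUE polynomials. arXiv:2611.12785.

\bibitem{CGH22} N. Cook, A. Guionnet, and J. Husson. Spectrum and pseudospectrum for quadratic polynomials in Ginibre matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 58, 2022.

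\bibitem{CHNR18} N. Cook, W. Hachem, J. Najim, and D. Renfrew. Non-Hermitian random matrices with a variance profile (I): Deterministic equivalents and limiting ESDs. \emph{Electron. J. Probab.} 23, 2018.

\bibitem{GKZ11} A. Guionnet, M. Krishnapur, and O. Zeitouni. The single ring theorem. \emph{Ann. of Math.} 174, 2011.

\bibitem{HL00} U. Haagerup and F. Larsen. Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras. \emph{J. Funct. Anal.} 176, 2000.

\bibitem{HP93} U. Haagerup and G. Pisier. Bounded linear operators between $C^*$-algebras. \emph{Duke Math. J.} 71, 1993.

\bibitem{Han26a} Y. Han. Brown measure convergence for the spectrum of polynomials in Ginibre matrices. arXiv:2606.01664.

\bibitem{Han26b} Y. Han. Universality of Brown measure convergence for non-Gaussian matrix polynomials with adjoints. arXiv:2611.20657.

\bibitem{HS26} Y. Han and Z. Song. A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices. arXiv:2611.25547.

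\bibitem{Her83} M. Herman. Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le tore de dimension 2. \emph{Comment. Math. Helv.} 58, 1983.

\bibitem{LP86} F. Lust-Piquard. In\'egalit\'es de Khintchine dans $C_p$ $(1<p<\infty)$. \emph{C. R. Acad. Sci. Paris S\'er. I} 303, 1986.

\bibitem{MS17} J. A. Mingo and R. Speicher. \emph{Free Probability and Random Matrices}. Springer, 2017.

\bibitem{NS06} A. Nica and R. Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.

\bibitem{SSS25} A. Sah, J. Sahasrabudhe, and M. Sawhney. The sparse circular law, revisited. \emph{Bull. London Math. Soc.} 57, 2025.

\bibitem{Shl96} D. Shlyakhtenko. Random Gaussian band matrices and freeness with amalgamation. \emph{Int. Math. Res. Not.}, 1996.

\bibitem{TV10} T. Tao and V. Vu, with an appendix by M. Krishnapur. Random matrices: Universality of ESDs and the circular law. \emph{Ann. Probab.} 38, 2010.

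\bibitem{Tro12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.

\bibitem{XFQT26} H. Xu, S. Fu, Y. Qiao, and D. Tao. Sharp norms from finite structure: Graph matrices and structured chaoses. arXiv:2609.14266.

\end{thebibliography}

\end{document}
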